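# Replacing Gaussian Random Recourse by a Fixed Operator in Large Multistage Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study multistage stochastic linear programs with bounded decisions and penalized constraint violations in which all coefficients, including the recourse matrices, are jointly Gaussian. The coefficients may have any means, be correlated within and between stages, and be revealed in any order. We prove that if the noise is spread over many coefficients, as measured by an explicit parameter, then the random recourse matrix can be replaced by one deterministic linear operator on the space of policies, with a small change in the optimal value. For $T$ stages with $n$ variables and constraints each and normalized moving average noise, the error per stage is $O((\log 2T)^{3/4}n^{-1/8})$ once $n$ exceeds a constant multiple of $(\log 2T)^6$. The operator model is a limit of problems with deterministic matrices, additive Gaussian noise and quadratic terms in the revisions of the plan. An example shows that the dimension factor in our parameter has the smallest possible order. Finally, we derive a stability estimate and show that many identical units coupled by independent Gaussian matrices reduce asymptotically to a single unit.

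**KEYWORDS**

multistage stochastic programming; full random recourse; nonanticipativity; Gaussian interpolation; quantitative stability; decomposition

## 1. Introduction

Recourse models describe decisions taken in stages while uncertain data become known. Most of their theory assumes fixed recourse: costs and right-hand sides may be random, but the matrix multiplying the recourse decisions is not. Uncertain yields, returns and conversion rates violate this assumption. One would therefore like to know what randomness in that matrix does to the optimal value, and whether it can be traded for randomness of a simpler kind.

We consider the multistage problem with full random recourse

$$\min_{x\in X}\ c^\top x+\Phi_P(x),\tag{1}$$

$$\Phi_P(x)=\inf_y\ \mathbb E_P\big[q(\xi)^\top y+\pi\big(h(\xi)-U(\xi)x-W(\xi)y\big)\big].\tag{2}$$

Here $X$ is compact, $\xi\in\mathbb R^s$ has law $P$, and $\xi_k$ is revealed at stage $t_k\in\{1,\dots,T\}$. The coefficients are affine in $\xi$, for instance $W(\xi)=W_0+\sum_k\xi_kW_k$. The policy $y=(y_1,\dots,y_T)$ takes values in a compact convex set $Y\subset\mathbb R^m$, and $y_t\in\mathbb R^{m_t}$ depends only on what has been revealed by stage $t$. Violations cost $\pi(u)=\max_{\lambda\in\Lambda}\lambda^\top u$, with $\Lambda\subset\mathbb R^r$ compact and convex. For polytopes this is a linear program with complete recourse. The two-stage problem is the case $T=1$.

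Random recourse goes back to Walkup and Wets [1]. Römisch and Wets [2] and Han and Chen [3] obtained quantitative stability results for two stages. Jiang and Chen [4] weakened their assumptions by using the distance to ill-posedness of Renegar [5], and left the multistage case as an open direction. For multistage problems, Heitsch, Römisch and Strugarek [6] and Pflug and Pichler [7] proved stability in distances that account for the filtration. Such estimates require two models whose data can be coupled closely. They do not describe the effect of matrix noise of order one.

That effect is much better understood for static problems. Building on Gordon's inequality [8], Stojnic [9] and Thrampoulidis, Oymak and Hassibi [10] replaced an i.i.d. Gaussian matrix in a convex–concave problem by two Gaussian vectors. This convex Gaussian min-max theorem was extended to blocks with different covariances in [11], to sums of Kronecker covariances in [12], and to matrix variables in [13]. These theorems compare optima computed with the whole matrix known. They cannot simply be applied stage by stage, because under interstage dependence the cost-to-go function itself depends on the matrix. Fiedler, Jackson, Lacker and Niles-Weed [14] found a mean-field limit for one sequential problem, the online balancing of independent Gaussian vectors by signs. We know of no general comparison theorem under nonanticipativity constraints.

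We prove such a theorem. In Section 3 we construct deterministic self-adjoint operators $s_k$ on a space of random variables. With $\mathbf W=W_0+\sum_kW_ks_k$ and the standard Gaussian variables $\gamma_k=s_k1$, define

$$\Phi^\circ(x)=\inf_y\ \mathbb E\big[q(\gamma)^\top y+\pi\big(h(\gamma)-U(\gamma)x-\mathbf Wy\big)\big]\tag{3}$$

over nonanticipative $Y$-valued policies. For standard Gaussian $P$, and $Y,\Lambda$ scaled into unit balls, Theorem 3.8 gives

$$|\Phi_P(x)-\Phi^\circ(x)|\le 86\,\sigma\varepsilon^{1/4}\quad\text{if}\quad \varepsilon:=(1+\lfloor\log_2T\rfloor)^3\sqrt d\,\nu\rho/\sigma^2\le1 .$$

Here $d$ counts variables and constraints, $\sigma$ bounds the total size of the noise, and $\nu,\rho$ bound the influence of a single direction of $\xi$. The operator $\mathbf W$ is fixed, but unlike a fixed matrix it links different scenarios. Proposition 3.4 describes its effect through finitely many matrix equations. Since the explicit dependence on $T$ is logarithmic, the theorem also covers online problems with as many stages as variables.

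Several ideas are borrowed. Interpolation between a Gaussian matrix and a free operator model is due to Bandeira, Boedihardjo and van Handel [15], who studied spectra. The $s_k$ are a version of Voiculescu's semicircular operators [16]. Splitting a matrix–vector product into a Gaussian term and a reaction term is familiar from message passing [17] and tensor programs [18]. The new step concerns the filtration. We show that the responses of the optimal policy to news arriving at different stages form a decreasing sequence of operators, whose differences have controlled conditional trace.

We use the following notation. $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. For random vectors and arrays, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ are the $L^2$ inner product and norm, summed over all entries. The semidefinite order is $\preceq$, and $a\vee b=\max\{a,b\}$.

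Section 2 develops the perturbation theory that we need. Section 3 proves the approximation theorem, Section 4 applies it to stability and decomposition, and Section 5 concludes.

## 2. Prerequisites from parametric saddle point problems

Let $Y\subset\mathbb R^m$ and $\Lambda\subset\mathbb R^r$ be nonempty compact convex subsets of the unit balls. Put $Z=Y\times\Lambda$, $z=(y,\lambda)$, $d=m+r$ and $D=\operatorname{diag}(I_m,-I_r)$. Let $F:Z\to\mathbb R$ be continuous, convex in $y$ and concave in $\lambda$, and put $F_\mu(z)=F(z)+\frac\mu2z^\top Dz$ for $\mu>0$. Given $A_1,\dots,A_s\in\mathbb R^{r\times m}$, write

$$A(\xi)=\sum_k\xi_kA_k,\qquad B_k=\begin{pmatrix}0&A_k^\top\\A_k&0\end{pmatrix},\qquad B(\xi)=\sum_k\xi_kB_k .$$

The probability space is $\Omega=\Omega_1\times\dots\times\Omega_T$, where each $\Omega_t=\mathbb R^{\mathbb N}$ has independent standard Gaussian coordinates. Let $\mathcal H=L^2(\Omega)$, and let $\mathcal G_t$ be the closed linear span of the coordinates of $\Omega_t$. The $\xi_k$ are distinct coordinates, with $\xi_k\in\mathcal G_{t_k}$. Conditional expectation given the first $t$ factors is $\mathbb E_t$, and $\Delta_0=\mathbb E_0=\mathbb E$, $\Delta_t=\mathbb E_t-\mathbb E_{t-1}$. Operators on $\mathcal H$ act on vectors componentwise.

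**Definition 2.1.** (i) A symmetric $d\times d$ matrix, or a bounded self-adjoint operator on $\mathcal H^d$, is *of saddle type* if its $y$-block is positive semidefinite and its $\lambda$-block is negative semidefinite. For an operator $\mathbf N$ this is equivalent to $\langle Du,\mathbf Nu\rangle\ge0$ for all $u$.

(ii) The pair $(F,Z)$ is *regular* if $Y,\Lambda$ are polytopes and $F=F_0+\alpha(e_Y(y)-e_\Lambda(\lambda))$. Here $\alpha>0$, the function $F_0$ is convex–concave and smooth near $Z$ in its affine hull, and $e_Y,e_\Lambda$ are the sums of $a\log a$ over the facet slacks $a$.

In this section $(F,Z)$ is regular. For $p\in\mathbb R^d$, let $R(\xi,p)$ be the unique saddle point of $F_\mu(z)+\frac12z^\top B(\xi)z+p^\top z$ on $Z$. It lies in the relative interior, since the entropy terms have infinite slope at the boundary. The implicit function theorem shows that $R$ is smooth and that $J=-\partial R/\partial p$ is symmetric. The first-order conditions give

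$$\begin{gathered}R(\xi',p)=R\big(\xi,\,p+B(\xi'-\xi)R(\xi',p)\big),\\ \mu|R(\xi,p)-R(\xi,p')|^2\le-(R(\xi,p)-R(\xi,p'))^\top D(p-p').\end{gathered}\tag{4}$$

Consequently

$$\mu|Ja|^2\le a^\top DJa\quad(a\in\mathbb R^d),\qquad \partial R/\partial\xi_k=-JB_kR.\tag{5}$$

The next two lemmas use no special property of $\Omega$, and we shall also apply them conditionally.

**Lemma 2.2.** *Let $\mathbf N$ be of saddle type and $p\in\mathcal H^d$. On the $Z$-valued random vectors, the functional*

$$\mathbb E\big[F_\mu(z)+\tfrac12z^\top B(\xi)z\big]+\langle p,z\rangle+\tfrac12\langle z,\mathbf Nz\rangle$$

*has a unique saddle point. It is the unique solution of*

$$z=R(\xi,p+\mathbf Nz).\tag{6}$$

*If $z'$ corresponds to $(p',\mathbf N')$ and $u=z-z'$, then*

$$\mu\|u\|_2^2+\langle Du,\mathbf Nu\rangle\le-\langle Du,\ p-p'+(\mathbf N-\mathbf N')z'\rangle.\tag{7}$$

**Proof.** The functional is continuous and strongly convex–concave on a product of closed bounded convex sets, so it has a unique saddle point [19, Ch. VI]. By convexity and concavity, $z$ is a saddle point exactly when it remains one after the last term is linearized at $z$. The linearized problem is solved pointwise, which gives (6). Inequality (7) is the expectation of the inequality in (4). $\square$

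**Lemma 2.3.** *Let $J$ be a random symmetric matrix satisfying the inequality in (5), acting by multiplication. If $\mathbf N$ is of saddle type, then $\mathbf J[\mathbf N]=(I+J\mathbf N)^{-1}J$ exists, is of saddle type and has norm at most $1/\mu$. If $\mathbf N\preceq\mathbf N'$ are both of saddle type, then $\mathbf J[\mathbf N]-\mathbf J[\mathbf N']\succeq0$ and*

$$\operatorname{tr}(\mathbf J[\mathbf N]-\mathbf J[\mathbf N'])\le\min\{2\mu^{-1}\operatorname{rank}(\mathbf N'-\mathbf N),\ \mu^{-2}\operatorname{tr}(\mathbf N'-\mathbf N)\}.$$

**Proof.** If $u+J\mathbf Nu=b$, then (5) gives

$$\mu\|b-u\|_2^2\le\langle D(b-u),\mathbf Nu\rangle\le\|\mathbf N\|\,\|b\|_2\|u\|_2 .$$

Thus $I+aJ\mathbf N$ is bounded below uniformly in $a\in[0,1]$, and it is invertible by the method of continuity. The identity $(I+J\mathbf N)^{-1}J=J(I+\mathbf NJ)^{-1}$ gives self-adjointness. For $u=\mathbf J[\mathbf N]p$ we have $u=J(p-\mathbf Nu)$, so $\mu\|u\|_2^2\le\langle Du,p\rangle$. This proves the first assertion.

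With $\mathbf N^a=\mathbf N+a(\mathbf N'-\mathbf N)$, the resolvent identity reads

$$\mathbf J[\mathbf N]-\mathbf J[\mathbf N']=\mathbf J[\mathbf N](\mathbf N'-\mathbf N)\mathbf J[\mathbf N']=\int_0^1\mathbf J[\mathbf N^a](\mathbf N'-\mathbf N)\mathbf J[\mathbf N^a]\,da .$$

The integral gives positivity and the second trace bound. The product bounds the rank, and the norm is at most $2/\mu$, which gives the first. $\square$

Now fix matrices $N_0,\dots,N_T$ of saddle type, and put

$$\mathbf N=\sum_{\tau=0}^TN_\tau\Delta_\tau,\qquad \mathbf N_t=N_t\mathbb E_t+\sum_{\tau>t}N_\tau\Delta_\tau\quad(1\le t\le T).$$

A *Gaussian input* is a sum $p=p_1+\dots+p_T$, where $p_t\in\mathcal G_t^d$ is independent of $\xi$ and has a nonsingular covariance $K_t$. Let $w_t$ be the standard Gaussian vector formed by $K_t^{-1/2}p_t$ and the $\xi_k$ with $t_k=t$. Equation (6) can be solved among functions of $w=(w_1,\dots,w_T)$. By uniqueness, its solution $z$ is a function of $w$, and this function is determined by the $N_\tau$ and $K_t$.

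Evaluate $J$ at $(\xi,p+\mathbf Nz)$, and let $\mathbf J_t=\mathbf J[\mathbf N_t]$ act on functions of $w$. Fixing $w_1,\dots,w_t$ gives a *stage $t$ fibre*, the space of square integrable $\mathbb R^d$-valued functions of $w_{t+1},\dots,w_T$. For $t'\ge t$, the operators $\mathbf N_{t'}$ and $\mathbf J_{t'}$ act on each such fibre separately.

**Lemma 2.4.** *As a function with values in the stage $t$ fibre, $z$ is Lipschitz in $w_t$. For each coordinate $\alpha$ of $w_t$,*

$$\partial_\alpha z=-\mathbf J_tp^\alpha,\tag{8}$$

*where $p^\alpha=B_kz$ if $\alpha$ is $\xi_k$, and otherwise $p^\alpha$ is the corresponding column of $K_t^{1/2}$. The matrix $\chi_t=-\mathbb E[zp_t^\top]K_t^{-1}$ satisfies $a^\top\chi_ta'=\langle a,\mathbf J_ta'\rangle$ for constant vectors $a,a'$. Moreover,*

$$\mathbb E[z\gamma]=-\chi_t\,\mathbb E[p_t\gamma]\quad\text{for all }\gamma\in\mathcal G_t\text{ independent of }\xi.\tag{9}$$

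**Proof.** We have $\mathbf Nz=\mathbf N_tz+b$, where $b=\sum_{\tau<t}(N_\tau-N_t)\Delta_\tau z$ depends only on $w_1,\dots,w_{t-1}$. Hence $z=R(\xi,p+b+\mathbf N_tz)$ in almost every fibre. By (4) and (7), the solution of this fibre equation is Lipschitz in $w_t$, and so differentiable almost everywhere. The chain rule applies because $R$ has bounded continuous first derivatives. It gives $\partial_\alpha z=-J(p^\alpha+\mathbf N_t\partial_\alpha z)$, which is (8). Gaussian integration by parts in $K_t^{-1/2}p_t$ identifies $\chi_t$. Finally, $\gamma$ minus its regression on $p_t$ is independent of $w$, which gives (9). $\square$

The last prerequisite is the classical Rademacher–Menshov argument. For a sequence $x_0=0,x_1,\dots,x_T$ in a Hilbert space, let $[x]^2$ be the maximum of $\sum_i\|x_{b_i}-x_{b_{i-1}}\|^2$ over increasing sequences of indices. Put $\kappa=1+\lfloor\log_2T\rfloor$.

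**Lemma 2.5.** *If linear maps $S_i$ satisfy $\sum_i\|S_iu\|^2\le C\|u\|^2$ for all $u$, then $\sum_i\|S_ix_{j(i)}\|^2\le C\kappa^2[x]^2$ for any indices $j(i)$.*

**Proof.** Each $x_j$ is a sum of at most $\kappa$ increments $x_I$ over dyadic intervals $I\subset(0,T]$. Thus $\|S_ix_j\|^2\le\kappa\sum_I\|S_ix_I\|^2$, where the sum is over all such intervals. Sum over $i$. Each of the $\kappa$ dyadic lengths contributes at most $[x]^2$ to $\sum_I\|x_I\|^2$. $\square$

## 3. Approximation of multistage programs with full random recourse

A *policy* is a $Y$-valued random vector with $y_t=\mathbb E_ty_t$ for all $t$. Define

$$f(y,u)=\max_{\lambda\in\Lambda}\{F(y,\lambda)+\lambda^\top u\},\qquad v=\inf_{y\text{ policy}}\mathbb Ef(y,A(\xi)y).\tag{10}$$

By Jensen's inequality, replacing $y$ with $\mathbb E[y\mid\xi]$ does not increase the cost. So $v$ is also the value over policies that observe only $\xi$.

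**Definition 3.1** (operator model). A *family* $L$ is a finite list of stages $t'_j\in\{1,\dots,T\}$ and matrices

$$L_j=\begin{pmatrix}0&A_j''^\top\\A_j'&0\end{pmatrix},\qquad A_j',A_j''\in\mathbb R^{r\times m}.$$

Choose an orthonormal basis of each $\Delta_\tau\mathcal H$, $0\le\tau\le T$. Let $\ell_j:\mathcal H\to\mathcal H$ be a linear isometry that sends each basis vector of $\Delta_\tau\mathcal H$ to a coordinate of $\Omega_{\tau\vee t_j'}$. No coordinate is used twice, the $\xi_k$ are not used, and infinitely many coordinates of each $\Omega_t$ remain unused. Set

$$\mathbf A_L=\sum_j(A_j'\ell_j+A_j''\ell_j^*),\qquad v_L=\inf_{y\text{ policy}}\mathbb Ef(y,\mathbf A_Ly).$$

For the family $(B_k,t_k)$ we have $\mathbf A_L=\sum_kA_ks_k$ with $s_k=\ell_k+\ell_k^*$, and we write $v^\circ$ for $v_L$.

Like multiplication by $\xi_k$, the operator $s_k$ preserves the variables known at stage $t$ whenever $t\ge t_k$. The variables $\gamma_k=s_k1=\ell_k1$ are independent standard Gaussians, revealed at the stages $t_k$.

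**Assumption 3.2.** There are positive numbers $\sigma,\nu,\rho$ such that:

- (A1) $\sum_kB_k^2\preceq\sigma^2I$;
- (A2) $\|A(\zeta)\|_F\le\nu|\zeta|$ for all $\zeta\in\mathbb R^s$;
- (A3) $|B(\zeta)z|\le\rho|\zeta|$ for all $\zeta\in\mathbb R^s$ and $z\in Z$;
- (A4) $\varepsilon:=\kappa^3\sqrt d\,\nu\rho/\sigma^2\le1$.

Condition (A2) always implies (A3) with $\rho=\sqrt2\nu$. For Section 4 we need to compare $v$ with other families as well. Put

$$\Gamma_t(a)=\sum_{t_k=t}B_kaa^\top B_k,\qquad\Gamma_t^L(a)=\sum_{t_j'=t}L_jaa^\top L_j^\top .$$

We call $L$ *$\delta$-close* if $\sum_jL_j^\top L_j\preceq\sigma^2I$, if $\sum_t\Gamma^L_t(z)\preceq\rho^2I$ on $Z$, and if there are matrices $M_t\succeq0$ with

$$\|\Gamma_t(a)-\Gamma^L_t(a)\|_*\le a^\top M_ta\quad(a\in\mathbb R^d),\qquad\sum_tM_t\preceq\delta I .$$

Condition (A3) says that $\sum_t\Gamma_t(z)\preceq\rho^2I$ on $Z$. Hence the family $(B_k,t_k)$ is $0$-close.

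We interpolate between the two models. Let $g=\sum_tg_t$, where $g_t$ consists of $d$ unused coordinates of $\Omega_t$ other than the $\xi_k$. For $\mu,\beta,\iota>0$ and $\theta\in[0,\pi/2]$, define on all $Z$-valued random vectors

$$\mathcal L_\theta(z)=\mathbb EF_\mu(z)+\iota\langle g,z\rangle+\frac\beta2\sum_t\|y_t-\mathbb E_ty_t\|_2^2+\sin\theta\,\langle\lambda,A(\xi)y\rangle+\cos\theta\,\langle\lambda,\mathbf A_Ly\rangle.\tag{11}$$

Let $V(\theta)$ be its saddle value. Section 2 will be applied with $\sin\theta\,B_k$ in place of $B_k$.

**Lemma 3.3.** *(i) There are regular pairs $(F',Z')$ with $Z'\subset Z$ for which $v$ and $v_L$ change arbitrarily little.*

*(ii) As $\beta\to\infty$ and $\iota\to0$, the upper limits of $|V(\pi/2)-v|$ and $|V(0)-v_L|$ are at most $\mu/2$.*

*(iii) For regular $(F,Z)$, the saddle point of $\mathcal L_\theta$ satisfies*

$$V'(\theta)=\cos\theta\,\langle\lambda,A(\xi)y\rangle-\sin\theta\,\langle\lambda,\mathbf A_Ly\rangle.\tag{12}$$

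**Proof.** (i) Fix $z^0\in\operatorname{ri}Z$ and a small $a>0$. Choose a product of polytopes $Z'$ with $z^0+(1-a)(Z-z^0)\subset Z'\subset\operatorname{ri}Z$. Mollify $F$ in the affine hull of $Z$ and add small entropy terms. The homothety maps policies to policies and moves every point by $O(a)$. Both $\mathbb EF$ and the bilinear terms are uniformly continuous under uniform changes of $z$, so the claim follows.

(ii) Removing the terms with $\mu$ and $\iota$ changes $\mathcal L_\theta$ by at most $\mu/2+\iota\sqrt{2dT}$. After maximizing over $\lambda$, what remains is a bounded, convex, continuous functional of $y$ plus the penalty. As $\beta\to\infty$, weak limit points of its minimizers are policies. Weak lower semicontinuity gives convergence of the values.

(iii) The saddle point $(y_\theta,\lambda_\theta)$ is continuous in $\theta$ by (4) and (7). The saddle inequalities give

$$(\mathcal L_{\theta'}-\mathcal L_\theta)(y_{\theta'},\lambda_\theta)\le V(\theta')-V(\theta)\le(\mathcal L_{\theta'}-\mathcal L_\theta)(y_\theta,\lambda_{\theta'}).$$

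Divide by $\theta'-\theta$ and pass to the limit. $\square$

Until Theorem 3.7 we assume that $(F,Z)$ is regular, and we fix $\theta$. A pair $(C,\chi)=(C_0,\dots,C_T;\chi_1,\dots,\chi_T)$ is *admissible* if

- $C_\tau\succeq0$ and $\sum_\tau\operatorname{tr}C_\tau\le2$;
- each $\chi_t$ is of saddle type, $\|\chi_t\|\le1/\mu$, and $\chi_1\succeq\dots\succeq\chi_T$.

Let $P_t$ be the coordinate projection of $\mathbb R^d$ onto $y_t$. Define

$$\begin{gathered}K_t=\iota^2I+\cos^2\theta\sum_{(j,\tau):\,\tau\vee t'_j=t}L_jC_\tau L_j^\top,\\ O_\tau=-\cos^2\theta\sum_jL_j^\top\chi_{\tau\vee t_j'}L_j,\qquad N_\tau=O_\tau+\beta\sum_{t<\tau}P_t .\end{gathered}\tag{13}$$

Since $DL_j=-L_jD$, the matrices $O_\tau$ and $N_\tau$ are of saddle type. They are also nondecreasing in $\tau$. Let $z$ solve (6) for these $N_\tau$ and a Gaussian input with covariances $K_t$. We call the admissible pair *consistent* if

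$$C_\tau=\mathbb E[\Delta_\tau z\,\Delta_\tau z^\top]\quad\text{and}\quad\chi_t=-\mathbb E[zp_t^\top]K_t^{-1}\qquad\text{for all }\tau,t.$$

**Proposition 3.4.** *A consistent pair exists. For any consistent pair, the saddle point of $\mathcal L_\theta$ solves (6) for the matrices $N_\tau$ and some Gaussian input with covariances $K_t$. It satisfies*

$$\langle\lambda,\mathbf A_Ly\rangle=-\cos\theta\;b_L,\qquad b_L:=\sum_{j,\tau}\operatorname{tr}(\chi_{\tau\vee t'_j}L_jC_\tau L_j^\top).\tag{14}$$

*For $\theta=0$,*

$$V(0)=\mathbb EF_\mu(z)+\frac\beta2\sum_t\|y_t-\mathbb E_ty_t\|_2^2-\sum_t\operatorname{tr}(\chi_tK_t).\tag{15}$$

**Proof.** The admissible pairs form a compact convex set. The right-hand sides of the consistency equations are continuous in $(C,\chi)$ by (7). Since $\mathbf N_{t+1}-\mathbf N_t=(N_{t+1}-N_t)\mathbb E_t\succeq0$, Lemmas 2.3 and 2.4 show that they form an admissible pair. Brouwer's theorem gives a consistent pair.

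Fix one, and consider the nonempty closed set

$$\mathcal U=\{u\in\mathcal H^d:\ \mathbb E[\Delta_\tau u\,\Delta_\tau u^\top]=C_\tau\text{ for all }\tau\}.$$

Put $\eta_t(u)=\cos\theta\sum_{\tau\vee t_j'=t}L_j\ell_j\Delta_\tau u$ and $\eta=\sum_t\eta_t$. For $u\in\mathcal U$, the vectors $p_t=\eta_t(u)+\iota g_t$ form a Gaussian input with covariances $K_t$. Let $\Psi(u)$ be the corresponding solution of (6). By consistency, $\Psi(u)\in\mathcal U$.

Take $u,u'\in\mathcal U$, and put $e=u-u'$ and $e^+=\Psi(u)-\Psi(u')$. Formula (9) holds for both solutions with the same $\chi_t$. Therefore

$$-\langle De^+,\eta(e)\rangle=\sum_t\langle D\eta_t(e),\chi_t\eta_t(e)\rangle=\sum_\tau\langle D\Delta_\tau e,O_\tau\Delta_\tau e\rangle=:\mathfrak o(e).$$

The quadratic form $\mathfrak o$ is bounded and nonnegative. By (7),

$$\mu\|e^+\|_2^2+\mathfrak o(e^+)\le\mathfrak o(e).$$

Thus $\Psi$ is a strict contraction in the norm $(\mu\|\cdot\|_2^2+\mathfrak o)^{1/2}$. Let $z$ be its fixed point.

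For $\varphi\in\Delta_\tau\mathcal H$, formula (9) gives $\mathbb E[z\,\ell_j\varphi]=-\cos\theta\,\chi_{\tau\vee t_j'}L_j\mathbb E[z\varphi]$. In other words,

$$\ell_j^*z=-\cos\theta\sum_\tau\chi_{\tau\vee t_j'}L_j\Delta_\tau z .$$

Hence $\eta^*(z)=\sum_\tau O_\tau\Delta_\tau z$, and

$$z=R\Big(\xi,\ \iota g+\eta(z)+\eta^*(z)+\beta\sum_tP_t(z-\mathbb E_tz)\Big).$$

The last term of (11) equals $\langle z,\eta(z)\rangle$, so $z$ is the saddle point of $\mathcal L_\theta$ by Lemma 2.2. The identity $\langle\lambda,\mathbf A_Ly\rangle=\sum_j\langle\ell_j^*z,L_jz\rangle$ gives (14). Finally, $\langle z,\iota g+\eta(z)\rangle=-\sum_t\operatorname{tr}(\chi_tK_t)$ gives (15). $\square$

**Remark 1.** At $\theta=0$ no random matrix is left in (6). For a linear program, $p$ adds Gaussian noise to the costs and right-hand sides, revealed stage by stage. The matrix $O_\tau$ adds a quadratic term in $\Delta_\tau z$, the revision at stage $\tau$ of the forecast of decisions and multipliers. Together with Lemma 3.3, formula (15) also shows that $v_L$ does not depend on the choices in Definition 3.1.

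From now on $z$ is this saddle point, and $w$, $\mathbf J_t$ are as in Lemma 2.4. We impose Assumption 3.2, suppose that $L$ is $\delta$-close, and take $T\iota^2\le\rho^2$. Write $\bar z_t=\mathbb E_tz$, $\mathbf J_{T+1}=0$, $\chi_{T+1}=0$ and $\mathbf Q_t=\mathbf J_t-\mathbf J_{t+1}$. By Lemma 2.3,

$$\mathbf Q_t\succeq0\quad(t<T),\qquad\sum_{t<T}\mathbf Q_t\preceq\frac2\mu I.\tag{16}$$

For a square integrable $\mathbb R^d$-valued function $e$ of $w$, let $\mathsf T_te$ be the vector with entries $\mathbb E_t[e^\top\partial_\alpha z]$, where $\alpha$ runs over the coordinates of $w_t$.

**Lemma 3.5.** *Let $\Pi=10\kappa^2\rho^2/\mu^2$. Then $\sum_t\|\mathsf T_te\|_2^2\le\Pi\|e\|_2^2$. Moreover, for each $\tau$,*

$$\mathbb E_\tau[(z-\bar z_\tau)(z-\bar z_\tau)^\top]\preceq\Pi I\quad\text{almost surely.}$$

**Proof.** By (8), the self-adjointness of $\mathbf J_t$ on fibres and Jensen's inequality,

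$$\|\mathsf T_te\|_2^2\le\sum_{\alpha\text{ in }w_t}\|(p^\alpha)^\top\mathbf J_te\|_2^2 .$$

Summing over the coordinates of all stages, we have pointwise

$$\sum_\alpha p^\alpha(p^\alpha)^\top=\sin^2\theta\sum_t\Gamma_t(z)+\cos^2\theta\sum_t\mathbb E\Gamma^L_t(z)+T\iota^2I\preceq2\rho^2I.$$

For $a<b\le T$, (16) gives $\|(\mathbf J_a-\mathbf J_b)e\|_2^2\le\frac2\mu\langle e,(\mathbf J_a-\mathbf J_b)e\rangle$. These bounds telescope. Together with $\|\mathbf J_t\|\le1/\mu$, they show that the sequence $x_j=\mathbf J_{T+1-j}e$ has $[x]^2\le5\mu^{-2}\|e\|_2^2$. Lemma 2.5 proves the first claim.

If $e$ is a bounded function of $w_1,\dots,w_\tau$, the Gaussian Poincaré inequality in each $w_t$ gives

$$\|e^\top(z-\bar z_\tau)\|_2^2=\sum_{t>\tau}\|\Delta_t(e^\top z)\|_2^2\le\sum_{t>\tau}\|\mathsf T_te\|_2^2\le\Pi\|e\|_2^2 .$$

Since $e$ is arbitrary, the second claim follows. $\square$

The next estimate says that the saddle point responds to matrix noise almost as it responds to additive noise.

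**Proposition 3.6.** *Put*

$$a_B=\sum_k\langle B_kz,\mathbf J_{t_k}B_kz\rangle,\qquad b_B=\sum_{k,\tau}\operatorname{tr}(\chi_{\tau\vee t_k}B_kC_\tau B_k).$$

*If $\mu\ge\sigma\varepsilon^{1/4}$, then $|a_B-b_B|\le170\,\sigma\varepsilon^{1/4}$.*

**Proof.** Let $G_t=\sum_{t_k\le t}B_k\bar z_t\bar z_t^\top B_k$ and $X_t=G_t-\mathbb EG_t$, so that $X_0=0$. Let $\mathbf Q_t$ act on matrices column by column. Since it acts on each stage $t$ fibre separately,

$$\sum_{t_k\le t}\langle B_k\bar z_t,\mathbf Q_tB_k\bar z_t\rangle=\langle I,\mathbf Q_tG_t\rangle .$$

Using $\mathbb E[\bar z_t\bar z_t^\top]=\sum_{\tau\le t}C_\tau$ and Lemma 2.4, we also have

$$b_B=\sum_t\operatorname{tr}\big((\chi_t-\chi_{t+1})\mathbb EG_t\big)=\sum_t\langle I,\mathbf Q_t\mathbb EG_t\rangle .$$

As $\mathbf J_{t_k}=\sum_{t\ge t_k}\mathbf Q_t$ and $\bar z_T=z$, it follows that

$$a_B-b_B=\sum_{t<T}\sum_{t_k\le t}\Big(\|\mathbf Q_t^{1/2}B_kz\|_2^2-\|\mathbf Q_t^{1/2}B_k\bar z_t\|_2^2\Big)+\sum_{t\le T}\langle I,\mathbf Q_tX_t\rangle.\tag{17}$$

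*The first sum.* Its absolute value is at most $2\sqrt{S_0S_1}+S_1$, where

$$S_0=\sum_{t<T}\sum_k\|\mathbf Q_t^{1/2}B_kz\|_2^2,\qquad S_1=\sum_{t<T}\sum_k\|\mathbf Q_t^{1/2}B_k(z-\bar z_t)\|_2^2 .$$

By (16) and (A1), $S_0\le4\sigma^2/\mu\le4\sigma\varepsilon^{-1/4}$.

To bound $S_1$, fix a stage $t$ fibre. We pass from $\mathbf N_t$ to $\mathbf N_{t+1}$ in two steps that preserve saddle type. First we add $\beta P_t\mathbb E_t$, which has rank $m_t$ on the fibre. Then we add $(O_{t+1}-O_t)\mathbb E_t$. By Lemma 2.3, the trace of $\mathbf Q_t$ on the fibre is at most

$$n_t:=\frac{2m_t}\mu+\frac{\operatorname{tr}(O_{t+1}-O_t)}{\mu^2},\qquad\text{and}\qquad\sum_{t<T}n_t\le\frac{2d}\mu+\frac{2\sigma^2d}{\mu^3}.$$

This bound involves neither $\beta$ nor $T$. By Lemma 3.5 and (A2), the map $\zeta\mapsto B(\zeta)(z-\bar z_t)$ from $\mathbb R^s$ to the fibre has squared norm at most $2\nu^2\Pi$. Its composition with $\mathbf Q_t^{1/2}$ therefore has squared Hilbert–Schmidt norm at most $2\nu^2\Pi n_t$. Hence

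$$S_1\le2\nu^2\Pi\sum_{t<T}n_t\le80\,\sigma\varepsilon^{3/4}.$$

So the first sum in (17) is at most $116\,\sigma\varepsilon^{1/4}$ in absolute value.

*The second sum.* We first bound $[X]$. Let $e_\tau=(e^{ij}_\tau)$ be the array of gradients of the entries of $G_\tau$ with respect to $\bar z_\tau$. With $u_{\tau,k}=1_{\{t_k\le\tau\}}B_k\bar z_\tau$ and the unit vectors $\mathsf e_i$,

$$e_\tau^{ij}=\sum_k\big((u_{\tau,k})_iB_k\mathsf e_j+(u_{\tau,k})_jB_k\mathsf e_i\big).$$

By (A2), the linear map $u_\tau\mapsto e_\tau$ has norm at most $2\sqrt2\nu$. The sequence $u_\tau$ has orthogonal increments, and $\|u_T\|_2^2\le2\sigma^2$. Thus $[e]^2\le16\sigma^2\nu^2$.

For $t\le\tau$, the gradient of $\mathbb E_tX_\tau^{ij}$ in $w_t$ is $\mathsf T_te_\tau^{ij}$. For $t>\tau$ it is zero. The Poincaré inequality in each $w_t$ therefore gives, for $a<b$,

$$\|X_b-X_a\|_2^2\le\sum_{t\le a}\|\mathsf T_t(e_b-e_a)\|_2^2+\sum_{a<t\le b}\|\mathsf T_te_b\|_2^2 .$$

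Sum this over disjoint intervals $(a,b]$. Lemma 3.5 bounds the first terms by $\Pi[e]^2$ in total. Lemmas 3.5 and 2.5 bound the second terms by $\Pi\kappa^2[e]^2$. Hence $[X]^2\le32\kappa^2\sigma^2\nu^2\Pi$.

By the Cauchy–Schwarz inequality, (16) and Lemma 2.5,

$$\Big|\sum_{t<T}\langle I,\mathbf Q_tX_t\rangle\Big|\le\Big(\sum_{t<T}\|\mathbf Q_t^{1/2}I\|_2^2\Big)^{1/2}\Big(\sum_{t<T}\|\mathbf Q_t^{1/2}X_t\|_2^2\Big)^{1/2}\le\frac{2\kappa\sqrt d}\mu[X].$$

The term $t=T$ is at most $\sqrt d\,[X]/\mu$ in absolute value. So the second sum in (17) is bounded by $54\kappa^3\sqrt d\,\sigma\nu\rho/\mu^2\le54\,\sigma\varepsilon^{1/2}$. Adding the two bounds finishes the proof. $\square$

We can now prove the main result.

**Theorem 3.7.** *Let $F$ be continuous and convex–concave on $Z$, and let Assumption 3.2 hold. Then*

$$|v-v^\circ|\le86\,\sigma\varepsilon^{1/4}.$$

*More generally, $|v-v_L|\le86\,\sigma\varepsilon^{1/4}+2\sqrt\delta$ for every $\delta$-close family $L$.*

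**Proof.** By Lemma 3.3(i) we may assume that $(F,Z)$ is regular. Take $\mu=\sigma\varepsilon^{1/4}+\sqrt\delta$. Integration by parts in $\xi_k$ and (8) give

$$\langle\lambda,A(\xi)y\rangle=\tfrac12\sum_k\mathbb E[\xi_kz^\top B_kz]=\sum_k\langle B_kz,\partial_{\xi_k}z\rangle=-\sin\theta\;a_B .$$

By (12) and (14), $V'(\theta)=-\sin\theta\cos\theta\,(a_B-b_L)$. Moreover,

$$|b_B-b_L|=\Big|\sum_{t,\tau}\mathbb E\operatorname{tr}\big(\chi_{\tau\vee t}(\Gamma_t-\Gamma_t^L)(\Delta_\tau z)\big)\Big|\le\frac\delta\mu\sum_\tau\|\Delta_\tau z\|_2^2\le\frac{2\delta}\mu .$$

Proposition 3.6 and integration over $\theta$ give

$$|V(\pi/2)-V(0)|\le85\,\sigma\varepsilon^{1/4}+\delta/\mu .$$

This holds for all $\beta$ and all small $\iota$. Lemma 3.3(ii) adds at most $\mu$. $\square$

We return to problem (1)–(2), rescaled so that $Y$ and $\Lambda$ lie in the unit balls. To include the noise in $q,h,U$, put

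$$\hat Y=\frac{Y\times\{1\}}{\sqrt2},\qquad\hat\Lambda=\frac{\Lambda\times\{1\}}{\sqrt2},\qquad A_k(x)=2\begin{pmatrix}-W_k&h_k-U_kx\\q_k^\top&0\end{pmatrix}\quad(0\le k\le s).$$

Let $H(P)$ be the relative entropy of $P$ with respect to the standard Gaussian law.

**Theorem 3.8.** *Suppose that $H(P)<\infty$, and that $(A_k(x))_{k\ge1}$ satisfies Assumption 3.2 on $\hat Y\times\hat\Lambda$ with the same $\sigma,\nu,\rho$ for all $x\in X$. Then*

$$\sup_{x\in X}|\Phi_P(x)-\Phi^\circ(x)|\le\mathcal E:=86\,\sigma\varepsilon^{1/4}+\rho\sqrt{2H(P)}.$$

*Hence replacing $\Phi_P$ by $\Phi^\circ$ changes the optimal value of (1) by at most $\mathcal E$, and every minimizer of the new problem is $2\mathcal E$-optimal for (1).*

**Proof.** For standard Gaussian $P$, apply Theorem 3.7 with $F=\hat\lambda^\top A_0(x)\hat y$. Then $v=\Phi_P(x)$. Also $v^\circ=\Phi^\circ(x)$, because $s_k1=\gamma_k$ and $\mathbb E[s_k\varphi]=\mathbb E[\gamma_k\varphi]$.

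For general $P$, order the coordinates by stage. Let $S$ be the increasing triangular map that sends the Gaussian law to $P$. Talagrand's proof of the transportation inequality [20] shows that $\mathbb E|S(\xi)-\xi|^2\le2H(P)$. Since $P$ has a density, $S$ has a triangular inverse almost everywhere. Thus $\xi$ and $S(\xi)$ admit the same policies. By (A3), the costs of any such policy in the two models differ by at most $\rho\,\mathbb E|S(\xi)-\xi|$. $\square$

**Remark 2.** Theorem 3.8 also covers the hard constraints $W(\xi)y+U(\xi)x=h(\xi)$, $y\ge0$, provided that for each $x$ their Lagrangian has a saddle point with values in $Y\times\Lambda$, where $Y\subset\mathbb R^m_+$. Restricting the Lagrangian to these sets then preserves its value, which is (2). For $T=1$, bounded data and a positive lower bound on the distance to ill-posedness supply such sets; see [5] and [4, Theorem 2.6].

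**Example 3.9.** (i) Let each stage have $n$ variables and $n$ constraints, with $|y_t|,|\lambda_t|\le T^{-1/2}$ on $Z$. This scaling corresponds to the average cost per stage. The mean data, which link the stages, are arbitrary. Let $A(\xi)$ be block diagonal, with blocks

$$n^{-1/2}\sum_{\tau\le t}a_{t-\tau}\Xi_\tau,\qquad\sum_j|a_j|\le1,$$

where $\Xi_\tau$ is a standard Gaussian $n\times n$ matrix revealed at stage $\tau$. By Young's inequality we can take $\sigma=1$, $\nu=n^{-1/2}$ and $\rho=(2/(nT))^{1/2}$. Since $d=2nT$, we get $\varepsilon=2\kappa^3n^{-1/2}$. For $n\ge4\kappa^6$ the error is therefore $O(\kappa^{3/4}n^{-1/8})$.

(ii) Let $A(\xi)$ be $n\times n$ with independent $N(0,1/n)$ entries, revealed in any fixed order. Online linear programs, whose columns arrive one at a time, are a special case. With $\sigma=1$, $\nu=n^{-1/2}$ and $\rho=\sqrt2\nu$, we again have $\varepsilon=2\kappa^3n^{-1/2}$.

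For spectra, the free model is accurate once $\nu/\sigma$ is small up to logarithmic factors [15]. The next example shows that linear programs require more.

**Example 3.10.** Let $T=1$ and $y=(1,u)$ with $u\in\mathbb R^n$, $|u|\le1$. Consider the cost

$$\big|n^{-1/2}(\xi_j)_{j\le n}-u\big|+n^{-3/2}\sum_{i,j\le n}|\xi_{ij}u_j| .$$

It has the form (10), with multipliers $|\lambda'|\le1$ and $|\lambda''_{ij}|\le1/n$. Here $d=(n+1)^2$, and after rescaling we have $\nu/\sigma=n^{-1/2}$ and $\rho=\sqrt2\nu$. Taking $u$ to be the projection of $n^{-1/2}(\xi_j)$ onto the unit ball gives $v\le2/\pi+o(1)$.

In the operator model put $\gamma_j=\ell_j1$, $\gamma_{ij}=\ell_{ij}\gamma_j$ and $c_0=\sqrt{2/\pi}$. Choose $\lambda''_{ij}=\operatorname{sign}(\gamma_{ij})/n$, and let $\lambda'$ be $c_0$ times the projection of $n^{-1/2}(\gamma_j)$ onto the unit ball. We have $\ell_{ij}^*\operatorname{sign}\gamma_{ij}=c_0\gamma_j$, and the variables $\ell_{ij}\operatorname{sign}\gamma_{ij}$ are orthonormal. Uniformly in $u$, the expected cost is therefore at least

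$$\langle\lambda',n^{-1/2}(\gamma_j)-u\rangle+c_0\langle n^{-1/2}(\gamma_j),u\rangle-n^{-1/2}=c_0-o(1).$$

So $v^\circ-v\ge\sqrt{2/\pi}-2/\pi-o(1)$, although $\nu/\sigma\to0$ and $\sqrt d\,\nu\rho/\sigma^2\to\sqrt2$. Theorem 3.7 would thus be false if $\sqrt d$ in (A4) were replaced by any function that is $o(\sqrt d)$.

## 4. Stability and decomposition

We first compare two Gaussian models that have the same mean data but different noise.

**Corollary 4.1.** *Let $(A_k,t_k)$ and $(\tilde A_k,\tilde t_k)$ satisfy Assumption 3.2 with the same $F,Z,\sigma,\nu,\rho$. Suppose that $\|\Gamma_t(a)-\tilde\Gamma_t(a)\|_*\le a^\top M_ta$ for all $t$ and $a$, where $M_t\succeq0$ and $\sum_tM_t\preceq\delta I$. Then the optimal values satisfy*

$$|v-\tilde v|\le172\,\sigma\varepsilon^{1/4}+2\sqrt\delta .$$

**Proof.** Use Theorem 3.7 to compare both values with the operator model of $(\tilde B_k,\tilde t_k)$. $\square$

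The least such $\delta$ is a pseudo metric, and it can be small for laws that admit no close coupling. In Example 3.9(i), take $a_0=1$ and $n$ even. Replace $\Xi_t$ by $(\Xi_t+\Theta\Xi_t\Theta^\top)/\sqrt2$, where $\Theta$ is orthogonal and $\Theta^2=-I$. This multiplies $\nu$ and $\rho$ by $\sqrt2$. It changes only the two off-diagonal blocks of $\Gamma_t$, each by a rank one matrix of norm $|y_t||\lambda_t|/n$. Thus $\delta\le1/n$. Yet the new blocks commute with $\Theta$, while the old ones are at expected operator distance of order one from all such matrices.

Next we treat (10) as the description of one unit, and couple $n$ copies of it. Let the $\xi_{kij}$, $i,j\le n$, be independent standard Gaussians revealed at stage $t_k$. Define

$$v_n=\inf\ \frac1n\sum_{i=1}^n\mathbb Ef\Big(y^i,\ n^{-1/2}\sum_{k,j}\xi_{kij}A_ky^j\Big),$$

where each $y^i$ is a policy that may use all the information revealed so far. The *split family* of $(A_k,t_k)$ consists of the matrices

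$$\begin{pmatrix}0&0\\A_k&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&A_k^\top\\0&0\end{pmatrix},$$

both with stage $t_k$. Let $v_\infty$ be the value of its operator model. This is a problem for a single unit and does not involve $n$.

**Theorem 4.2.** *Let the unit satisfy (A1) and (A2), and put $\varepsilon_n=\kappa^3\sqrt{2d/n}\;\nu^2/\sigma^2$. If $\varepsilon_n\le1$, then*

$$|v_n-v_\infty|\le86\,\sigma\varepsilon_n^{1/4}+\sigma\sqrt{2d/n}.$$

*In particular, $v_n\to v_\infty$ for every fixed unit.*

**Proof.** In the variables $n^{-1/2}(z^1,\dots,z^n)$, the coupled problem has the form (10) with objective $n^{-1}\sum_iF(z^i)$. Its noise matrices are $n^{-1/2}A_k\otimes E_{ij}$, where the $E_{ij}$ are the matrix units. Its dimension is $dn$, and it satisfies Assumption 3.2 with the parameters $\sigma$, $\nu/\sqrt n$, $\sqrt2\nu/\sqrt n$ and $\varepsilon_n$.

Let $L$ be the split family of the coupled problem. Splitting leaves $\sum B_k^2$ unchanged, in the form $\sum L_j^\top L_j$, and it replaces $\Gamma_t$ by its block diagonal part. So the first two requirements of closeness hold. For a vector $a$ with components $(y^i,\lambda^i)$, the contribution of $k$ to an off-diagonal block of $\Gamma_t(a)$ is

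$$\frac1n\sum_{i,j}(A_ky^j)(A_k^\top\lambda^i)^\top\otimes E_{ij}.$$

Up to a permutation of columns, this equals $n^{-1}G\otimes G'^\top$, where $G$ has columns $A_ky^j$ and $G'$ has columns $A_k^\top\lambda^i$. Its nuclear norm is at most $n^{-1}\sqrt{rm}\,\|G\|_F\|G'\|_F$. We may therefore take $M_t=\frac d{2n}\sum_{t_k=t}B_k^2\otimes I$ and $\delta=d\sigma^2/(2n)$. By Theorem 3.7, it remains to show that $v_L=v_\infty$.

By the construction in Lemma 3.3(i), we may assume that the unit is regular. Take a consistent pair for its split family at $\theta=0$, and independent copies $(z^i,p^i)$ of the corresponding solution and input. The members of $L$ are the matrices $n^{-1/2}L'\otimes E_{ij}$, with $L'$ in the split family of the unit. Hence (13) involves only the diagonal blocks, indexed by units, of $C_\tau$ and $\chi_t$.

Use the increment second moments of $n^{-1/2}(z^i)_i$, the responses $\chi_t\otimes I$, and $\iota/\sqrt n$ in place of $\iota$. Then (13) yields $n^{-1}K_t\otimes I$ and $N_\tau\otimes I$. For the input $n^{-1/2}(p^i)_i$, equation (6) separates into the $n$ unit equations and is solved by $n^{-1/2}(z^i)_i$. So this pair is consistent for $L$. By (15), the two regularized values $V(0)$ coincide. Lemma 3.3(ii) gives $|v_L-v_\infty|\le\mu$ for every $\mu>0$. $\square$

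## 5. Concluding remarks

For multistage programs with bounded decisions and multipliers, Gaussian noise that is spread over the recourse matrices can be replaced by a fixed operator. This holds under interstage dependence and for any order of revelation, at the price of a logarithmic factor in the number of stages. The effect of the noise is captured by additive Gaussian noise and quadratic terms in the revisions of the plan.

Several questions remain. The constants are large, and we do not know the best exponent of $\varepsilon$ or whether the logarithm is needed. Non-Gaussian laws are covered only through the entropy term in Theorem 3.8. Finally, our results transfer optimal values and first-stage decisions. Turning a solution of the operator model into a complete policy for the original problem, and computing consistent pairs efficiently, are open problems.
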